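# The Price of Not Knowing the Network in Decentralized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly monotone variational inequalities with condition number $\kappa$ can be solved over a time-varying network in $O(B\chi\kappa\log\frac1\varepsilon)$ communication rounds, where $B$ and $\chi$ describe how fast the network mixes. The optimal algorithm takes $B$ and $\chi$ as inputs. We determine what happens without them, for gossip methods with predetermined coefficients. Every such method that converges for all $B$ and $\chi$ needs $\Omega(B\chi\kappa^2\log\frac1\varepsilon)$ rounds, whatever its memory and local work. We give a method that matches this bound up to logarithmic factors in $\kappa$. Its memory grows logarithmically with time, and we prove that no fixed iteration with bounded memory converges for all $B$ and $\chi$, however close $\kappa>1$ is to one. For minimization, the same arguments show that $\sqrt\kappa$ becomes $\kappa$, although there a fixed iteration does converge.

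## 1 Introduction

Variational inequalities (VIs) give a common language for minimization, saddle point problems and games. For a $\mu$-strongly monotone, $L$-Lipschitz operator with $\kappa=L/\mu$, the plain forward step needs about $\kappa^2$ iterations to halve the error. Extrapolation [1] reduces this to $\kappa$. For gradients the forward step needs $\kappa$ iterations, and momentum reduces this to $\sqrt\kappa$.

### 1.1 Tuning to the network

Both gains survive when the operator is spread over a time-varying network. Suppose that every $B$ consecutive gossip rounds reduce disagreement by a factor $1-1/\chi$. Kovalev, Beznosikov, Sadiev, Persiianov, Richtárik and Gasnikov [2] showed that VIs then have communication complexity $\Theta(B\chi\kappa\log\frac1\varepsilon)$. For minimization the factor $\kappa$ is replaced by $\sqrt\kappa$ [3, 4].

The algorithm of [2] performs at least $B$ gossip rounds per iteration, and either this number or its stepsizes must be set from $\chi$. A node can bound $L$ and $\mu$ from its own data. In contrast, $B$ and $\chi$ describe the future behaviour of the whole network. This leads to our question.

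> *How fast can a decentralized variational inequality be solved by a method that is tuned to $L$ and $\mu$ only?*

### 1.2 Our contributions and related work

We study *oblivious* methods, whose coefficients are fixed in advance but may vary arbitrarily with time. The class contains gradient tracking [5], the methods of [3, 4], the deterministic methods of [2], and their variants with any prescribed schedule of stepsizes, restarts or multi-gossip lengths.

| | $B,\chi$ known | Unknown: lower bound | Unknown: upper bound | Unknown: stationary methods |
|---|---|---|---|---|
| VIs | $B\chi\kappa$ [2] | $B\chi\kappa^2$ (Cor. 3.3) | $B\chi\kappa^2\log\kappa$ (Thm. 4.1) | fail (Thm. 3.4) |
| Minimization | $B\chi\sqrt\kappa$ [3, 4] | $B\chi\kappa$ (Cor. 3.3) | $B\chi\kappa\log\kappa$ (Thm. 4.1) | can converge (Prop. 4.2) |

*Table 1: Communication rounds per unit of $\log\frac1\varepsilon$ as $\varepsilon\to0$, up to constants, for large $\kappa$.*

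**(a) Lower bound.** We prove that **not knowing the network squares the dependence on the condition number**. The whole gain from extrapolation or momentum is lost, even with exact local resolvents and unlimited message size.

Existing lower bounds for time-varying networks [2, 3, 6] apply also to tuned methods, so they cannot detect this loss. The closest result in spirit is that of Arjevani and Shamir [7], who showed that oblivious single-machine methods cannot accelerate without knowing $\mu$. Here $L$ and $\mu$ are known. Our proof adapts the polynomial method for the parity function from query complexity [8].

**(b) Failure of stationary methods.** For every $\kappa>1$, we prove that **no fixed iteration with bounded memory converges for all $B$ and $\chi$**. This holds already for undirected networks and saddle point problems in two scalar variables.

For minimization, network-independent stepsizes are available on fixed networks [9] and, through the dual, on time-varying ones [10]. Stationary methods for a known contraction factor are analysed in [11]. Loss of stability on large graphs is known for higher-order consensus protocols [12]. Our theorem covers every stationary gossip method and separates VIs from minimization.

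**(c) Near-optimal algorithm.** We construct **one oblivious method that converges linearly for all $B$ and $\chi$**, at a rate within a factor $O(\log\kappa)$ of the lower bound.

We know of no earlier linear rate for VIs on time-varying networks without network information. The guarantees in [2, 13, 14] use such information, and prescribing ever longer gossip phases [15] does not give a linear rate per round. Our method uses control variates as in [5, 16], arranged in a hierarchy reminiscent of nested variance reduction [17].

Methods with data-dependent tests, such as the line-search methods of [18] for minimization on fixed networks, lie outside our class. Remark 4.3 explains why this restriction is necessary.

## 2 Problem Setup and Assumptions

### 2.1 Decentralized variational inequalities

Node $m\in[M]$ holds an operator $F_m:\mathbb R^d\to\mathbb R^d$. All nodes know a proper closed convex function $g$. With $F=\frac1M\sum_mF_m$, the task is to find $z^*$ such that
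$$\langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\qquad\text{for all }z\in\mathbb R^d.$$

Bold letters denote tuples $\mathbf z=(z_1,\dots,z_M)$, with norm $\|\mathbf z\|^2=\frac1M\sum_m\|z_m\|^2$. Matrices of size $M\times M$ act on the node index, and $J=\frac1M\mathbf 1\mathbf 1^\top$. We write $\mathbf F(\mathbf z)=(F_m(z_m))_m$ and $\mathbf z^*=(z^*,\dots,z^*)$. Methods start at zero, and we measure the initial error by
$$R_0=\max\{\|z^*\|,\ \|\mathbf y^*\|/L\},\qquad \mathbf y^*=(I-J)\mathbf F(\mathbf z^*).$$

### 2.2 Assumptions

**Assumption 2.1.** Every $F_m$ is $L$-Lipschitz and $\mu$-strongly monotone.

These problems form the *monotone class*. Those in which every $F_m$ is a gradient form the *gradient class*. To treat both at once, put
$$K=\kappa^2\ \text{ for the monotone class},\qquad K=\kappa\ \text{ for the gradient class}.$$
With $\eta=1/(\mu K)$, the map $I-\eta F_m$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}$ in the first case and $1-\kappa^{-1}$ in the second. Both are at most $q=1-1/(2K)$.

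### 2.3 Communication and gossip

A network is a sequence $P(0),P(1),\dots$ of doubly stochastic matrices, each supported on the directed links of its round. We put $W(t)=I-P(t)$. The network is *undirected* if every $P(t)$ is symmetric.

**Assumption 2.2.** The network belongs to the class $\mathcal N(B,\chi)$, where $B\in\mathbb N$ and $\chi\ge1$. This means that
$$\|P(t+B-1)\cdots P(t)-J\|\le1-1/\chi\qquad\text{for all }t.$$

Up to a factor of two in $\chi$, this is the contraction assumption of [2], with nonnegative weights.

## 3 Lower Bounds

**Definition 3.1 (Oblivious method).** Each node stores vectors of $\mathbb R^d$, initially zero. All nodes execute the same sequence of instructions, chosen from $L$ and $\mu$ alone.

- **Local computation.** Between rounds, a node may perform finitely many of the following operations on stored vectors: form a linear combination with prescribed real coefficients, or apply $F_m$, $\operatorname{prox}_{\alpha g}$ or $(\alpha I+F_m)^{-1}$ with a prescribed $\alpha\ge0$.
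- **Communication.** In round $t$, any finite collection of previously stored tuples is multiplied by $P(t)$.
- **Output.** After $t$ rounds, a prescribed stored tuple $\hat{\mathbf z}^t$ is the output.

The method is *stationary* if it stores a bounded number of vectors and, after a local initialization, repeats a fixed block of instructions. The block may contain several rounds.

Fix a method and one of the two problem classes. Let $\mathcal E_t(B,\chi)$ be the least constant such that
$$\|\hat{\mathbf z}^t-\mathbf z^*\|\le\mathcal E_t(B,\chi)\,R_0$$
for all $M$ and $d$, all problems in the class and all networks in $\mathcal N(B,\chi)$. The method is *universal* if, for every $B$ and $\chi$, the sequence $\mathcal E_t(B,\chi)$ is bounded and tends to zero.

**Theorem 3.2 (Lower bound – oblivious methods).** Let $K\ge900$. Consider any oblivious method and any $B,\chi,t$ with $\mathcal E_t(B,K\chi)<\infty$. Then
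$$\mathcal E_t(B,\chi)\ \ge\ \frac{1}{250\,\kappa^2\,\big(1+\mathcal E_t(B,K\chi)\big)}\,\exp\Big(-\frac{1000\,t}{B\chi K}\Big).$$

**Corollary 3.3.** Let $K\ge900$. For every $B$ and $\chi$, a universal oblivious method needs $\Omega(B\chi K\log\frac1\varepsilon)$ rounds to reach $\mathcal E_t(B,\chi)\le\varepsilon$ as $\varepsilon\to0$. The implied constant is absolute.

The corollary follows because $\mathcal E_t(B,K\chi)$ is bounded. The theorem also restricts tuned methods. For large $\kappa$, an oblivious method that attains the rate of [2] on $\mathcal N(B,\chi)$ has exponentially growing worst-case error on $\mathcal N(B,\kappa^2\chi)$.

The proof is in Appendix B. It uses only affine operators, $g=0$ and $M=O(1+t/B)$ nodes.

**Theorem 3.4 (Lower bound – stationary methods).** Let $L>\mu>0$. For every stationary method there are $B$, $\chi$ and a quadratic saddle point problem on $\mathbb R\times\mathbb R$, satisfying Assumption 2.1 with $g=0$, such that
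$$\limsup_{t\to\infty}\ \sup\ \|\hat{\mathbf z}^t-\mathbf z^*\|>0.$$
The supremum is over the undirected networks in $\mathcal N(B,\chi)$.

The proof is in Appendix C. Here the problem, and hence the number of nodes, does not depend on $t$.

## 4 Near-Optimal Algorithms

### 4.1 Variational inequalities

Put $N=\lceil2K\ln(120\kappa)\rceil$ and $T_j=(N+1)2^j$. Let $\mathrm{Gossip}_j$ denote multiplication by the next $2^j$ network matrices.

> **Procedure** $\mathrm{Epoch}_j(\mathbf z,\mathbf y)$, which takes $T_j$ rounds.
> 1. Repeat $N$ times: $\ \mathbf z\leftarrow\operatorname{prox}_{\eta g}\big(\mathrm{Gossip}_j(\mathbf z-\eta(\mathbf F(\mathbf z)-\mathbf y))\big)$, with the prox applied at each node.
> 2. Set $\mathbf y\leftarrow\mathbf F(\mathbf z)-\mathrm{Gossip}_j(\mathbf F(\mathbf z)-\mathbf y)$ and return $(\mathbf z,\mathbf y)$.

> **Algorithm 1.** Each level $j=0,1,2,\dots$ has a pair $(\mathbf z_j,\mathbf y_j)$, initially $(0,0)$. The levels run in parallel.
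> 1. At times $T_j,2T_j,3T_j,\dots$, level $j$ starts $\mathrm{Epoch}_j(\mathbf z_{\max\{j-1,0\}},\mathbf y_{j+1})$ on copies of these tuples.
> 2. When the epoch ends, its result replaces $(\mathbf z_j,\mathbf y_j)$. At equal times, replacements precede starts.
> 3. At time $t\ge8T_0$, output $\mathbf z_j$ for the level with $t/16<T_j\le t/8$. Before that, output zero.

**Theorem 4.1 (Upper bound).** For every $B$, $\chi$ and $t$, Algorithm 1 satisfies
$$\mathcal E_t(B,\chi)\le(30\kappa)^3\exp\Big(-\frac{t}{12(N+1)B\chi}\Big).$$
It is therefore universal, and it reaches relative error $\varepsilon\le1$ in
$$O\Big(B\chi K\,\log(2\kappa)\,\log\frac{2\kappa}{\varepsilon}\Big)$$
rounds. On an arbitrary network, connected or not, its error never exceeds $(30\kappa)^3R_0$.

The proof is in Appendix D. Only levels with $T_j\le t$ are active at time $t$. A node therefore stores and sends $O(\log t)$ vectors in round $t$. Level $j$ evaluates $F_m$ once per $2^j$ rounds, which gives at most two evaluations per round on average.

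### 4.2 Minimization

Theorem 4.1 covers the gradient class with $K=\kappa$. For this class, however, the conclusion of Theorem 3.4 is false. The witness is the dual gradient method (cf. [10]), which stores one vector between rounds. We verify its convergence under our assumptions in Appendix D.

**Proposition 4.2.** In the gradient class with $g=0$, consider the stationary method
$$\mathbf y^0=0,\qquad \mathbf z^t=\mathbf F^{-1}(\mathbf y^t),\qquad \mathbf y^{t+1}=\mathbf y^t-\tfrac\mu2W(t)\mathbf z^t.$$
On $\mathcal N(B,\chi)$ it satisfies $\|\mathbf z^t-\mathbf z^*\|^2\le\kappa^3\big(1-\frac1{16\kappa B\chi^2}\big)^{\lfloor t/B\rfloor}R_0^2$.

### 4.3 Scope of the results

**Remark 4.3.** Data-dependent decisions can avoid Corollary 3.3, for example through Lepski's selection rule [19]. Run finitely many tuned methods in parallel, the $j$-th tuned for $B\chi\le2^j$. Suppose that each has a known error bound $r_j(t)$ at every node whenever its tuning is valid. A node intersects the balls of radius $r_j(t)$ around the outputs, starting from the largest $j$ and stopping just before the intersection becomes empty. All valid balls contain $z^*$, so any remaining point has error at most $2r_j(t)$ for the smallest valid $j$. Corollary 3.3 shows that no predetermined schedule can replace a test of this kind.

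Two questions remain open. A factor $\log\kappa$ separates our upper and lower rates. Also, one of the two networks in the proof of Theorem 3.2 is directed, and we do not know whether that theorem holds for undirected networks alone.

# Supplementary Materials

## A Discussion and intuition

**Theorem 3.2.** The hard problem is a chain of $k$ almost lossless links. Each link either preserves or reverses a sign, depending on whether the nodes agree on its coupling. The last coordinate of the solution is therefore a parity. An oblivious method approximates it by a polynomial in $k$ eigenvalues of the gossip matrix, of degree at most the number of rounds. By the Schwarz lemma, a polynomial of low degree with these signs is exponentially large somewhere near the unit torus. A directed ring supplies eigenvalues there.

**Theorem 3.4.** Take two kinds of nodes, whose operators on $\mathbb C$ have slopes $a_+$ and $a_-$. If two such nodes equilibrate while conserving the sum of their operator values, they both move to $(1-\lambda)z_++\lambda z_-$, where $\lambda=a_-/(a_++a_-)$. Now let two rows of nodes, one of each kind, slide past each other and equilibrate in pairs. A wave along the rows is multiplied at each step by $1+(\zeta-1)\lambda$, where $|\zeta|=1$. For real positive slopes this is an average. If $\lambda$ is not real, some wave grows, as in the two-stream instability of plasma physics. The proof extracts this multiplier from an arbitrary stationary method.

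**Algorithm 1.** With $\mathbf y$ frozen, the iteration in an epoch is a contraction on every network. The danger lies in the feedback from $\mathbf z$ to $\mathbf y$. Each level therefore takes $\mathbf y$ from the next slower level, where a full epoch has damped this feedback. The resulting $\mathbf y$ is stale, but gossip attenuates its error enough to pay for the delay.

## B Proof of Theorem 3.2

We identify $\mathbb C^n$ with $\mathbb R^{2n}$. Put $\gamma=15/\sqrt K\le\frac12$ and fix $k\ge1$.

### B.1 Two chains

The coordinates are $x_0,\dots,x_k$ and some *switches*. A switch is either *free* or *frozen*. To solve a linear system with frozen switches, delete their rows and columns and set them to zero.

In the monotone class the switches are $y_1,\dots,y_k$. A sign vector $s\in\{\pm1\}^k$ freezes $y_i$ exactly when $s_i=1$. In the gradient class there are also switches $y_1',\dots,y_k'$, and $y_i'$ is frozen exactly when $s_i=-1$.

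**Lemma B.1.** There are a real matrix $H$ and a vector $b$, supported on $x_0$, with the following properties.

1. The operator $z\mapsto Hz-b$ belongs to the class, and $\|b\|\le L/5$.
2. The entries of $H$ between distinct switches vanish.
3. For each $s$, the solution of $Hz=b$ with switches set by $s$ satisfies $s_1\cdots s_k\,x_k\ge\frac14e^{-\gamma k}$.

*Proof.* **Monotone class.** Define $H_0$ by
$$(H_0z)_{x_0}=x_0,\qquad (H_0z)_{y_i}=2(y_i-x_{i-1}),\qquad (H_0z)_{x_i}=x_i-x_{i-1}+2y_i.$$
Its absolute row and column sums are at most $4$, so $\|H_0\|\le4$. For real $z$,
$$\langle H_0z,z\rangle=\tfrac12x_0^2+\tfrac12x_k^2+\tfrac12\sum_{i=1}^k(x_i-x_{i-1}+2y_i)^2\ge0.$$
Put $\delta=5/\kappa\le1$, $H=\frac L5(H_0+\delta I)$ and $b=\frac L5e_{x_0}$. Properties 1 and 2 follow.

The equations give $x_0=1/(1+\delta)$ and
$$x_i=\frac{x_{i-1}}{1+\delta}\quad\text{if }s_i=1,\qquad x_i=-\frac{2-\delta}{2+\delta}\cdot\frac{x_{i-1}}{1+\delta}\quad\text{if }s_i=-1.$$
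Both factors have modulus at least $e^{-3\delta}=e^{-\gamma}$, which gives property 3.

**Gradient class.** Let $H_0$ be the Hessian of
$$\tfrac12x_0^2+\tfrac12\sum_{i=1}^k\big[(x_i-x_{i-1}-y_i)^2+(x_i+x_{i-1}-y_i')^2\big].$$
Its absolute row sums are at most $8$. Put $\delta=9/\kappa\le1$, $H=\frac L9(H_0+\delta I)$ and $b=\frac L9e_{x_0}$. Again properties 1 and 2 follow.

Minimizing over the free switch of link $i$ leaves the term
$$\tfrac12(x_i-s_ix_{i-1})^2+\tfrac{\delta}{2(1+\delta)}(x_i+s_ix_{i-1})^2.$$
The substitution $x_i\mapsto s_1\cdots s_i\,x_i$ reduces every case to $s=(1,\dots,1)$. The remaining tridiagonal system is strictly diagonally dominant with negative off-diagonal entries, so its solution is positive. Its first equation gives $x_0\ge1/(2+2\delta)\ge\frac14$.

The other equations say that the ratios $r_i=x_{i-1}/x_i$ satisfy
$$r_k=1+3\delta+\delta^2,\qquad r_i=2+5\delta+\delta^2-1/r_{i+1}\quad(i<k).$$
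Since $\gamma\ge3\sqrt\delta$, we have $r_k\le e^\gamma$ and $2+5\delta+\delta^2\le2\cosh\gamma$. Downward induction gives $r_i\le e^\gamma$ for all $i$. ∎

### B.2 The output is a polynomial

Let $D=\lfloor t/B\rfloor$ and $M=35(D+1)$, and index the nodes by $m\in\mathbb Z_M$. Assign an $M$-th root of unity $\zeta_a$ to each switch $a$. Let $U$ be the diagonal matrix with entries $\zeta_a$ on the switches and $1$ on the $x_i$. Set $g=0$ and
$$F_m(z)=U^mHU^{-m}z-b.$$
Since $U$ is unitary, these operators belong to the class.

Averaging over $m$ removes all off-diagonal entries that involve a switch with $\zeta_a\ne1$. Thus $z^*$ solves $Hz=b$ with exactly these switches frozen. Moreover, $\|z^*\|\le\|b\|/\mu\le\kappa/5$ and $\|F_m(z^*)\|\le L\|z^*\|+\|b\|$. Hence
$$|x_k^*|\le R_0\le\kappa.\tag{1}$$

We use two networks. Both have $P(\tau)=I$ unless $B$ divides $\tau+1$, so $D$ of the first $t$ rounds are active. In active rounds they use, respectively,
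$$P_1=\lambda_0I+(1-\lambda_0)J,\qquad P_2=\theta S+(1-\theta)J.$$
Here $\lambda_0=1-1/\chi$, $\theta=1-1/(K\chi)$ and $(S\mathbf z)_m=z_{m+1}$. The first network belongs to $\mathcal N(B,\chi)$ and the second to $\mathcal N(B,K\chi)$.

Consider tuples of the form $(U^mw)_m$. Since $Ub=b$,
$$F_m(U^mw)=U^m(Hw-b),\qquad(\alpha I+F_m)^{-1}(U^mw)=U^m(\alpha I+H)^{-1}(w+b).$$
An active round also preserves this form. It fixes the $x$-coordinates of $w$ and multiplies switch $a$ by
$$\lambda_a=\begin{cases}1&\text{if }\zeta_a=1,\\ \lambda_0&\text{if }\zeta_a\ne1,\text{ on the first network},\\ \theta\zeta_a&\text{if }\zeta_a\ne1,\text{ on the second network.}\end{cases}$$

By induction over the instructions, the $x_k$-coordinate of every node's output is $\Phi(\lambda)$, where $\Phi$ is a polynomial of total degree at most $D$. The same polynomial serves for all choices of $\zeta$ and for both networks.

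Let $\|\Phi\|_\rho$ be the maximum of $|\Phi|$ on the closed polydisc of radius $\rho$. It is attained on the torus. The maximum principle, applied to $u\mapsto u^D\Phi(\lambda/u)$, gives
$$\|\Phi\|_\rho\le(\rho/\theta)^D\|\Phi\|_\theta\qquad(\rho\ge\theta).\tag{2}$$

### B.3 Accuracy forces growth

Write $\varepsilon=\mathcal E_t(B,\chi)$ and $E=\mathcal E_t(B,K\chi)$. Put $\rho=1+4\gamma^2/\chi$.

**Lemma B.2.** If $8\kappa\varepsilon\le e^{-\gamma k}$, then $\|\Phi\|_\rho\ge\frac18e^{\gamma k}$.

*Proof.* Define $r\in(0,1)$ by
$$\Big(\frac{1-r}{1+r}\Big)^2=\frac{\rho-1}{\rho-\lambda_0}\cdot\frac{\rho+\lambda_0}{\rho+1}.$$
The right side is at least $\frac{4\gamma^2}{1+4\gamma^2}\cdot\frac12\ge\gamma^2$. Hence $r\le\frac{1-\gamma}{1+\gamma}\le e^{-2\gamma}$.

Define a Möbius map $\varphi$ by
$$\frac{\rho-\varphi(w)}{\rho+\varphi(w)}=\sqrt{\frac{(\rho-1)(\rho-\lambda_0)}{(\rho+1)(\rho+\lambda_0)}}\cdot\frac{1+w}{1-w}.$$
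It maps the unit disc onto the disc of radius $\rho$, with $\varphi(r)=\lambda_0$ and $\varphi(-r)=1$.

Obtain $\Psi(w_1,\dots,w_k)$ from $\Phi$ by substituting $\varphi(w_i)$ for $\lambda_{y_i}$ and, in the gradient class, $\varphi(-w_i)$ for $\lambda_{y_i'}$. Then $\Psi$ is holomorphic and bounded by $\|\Phi\|_\rho$ on the unit polydisc. The value $\Psi(rs)$ is the output on the first network when the switches are set by $s$. By Lemma B.1 and (1),
$$s_1\cdots s_k\operatorname{Re}\Psi(rs)\ge\tfrac14e^{-\gamma k}-\kappa\varepsilon\ge\tfrac18e^{-\gamma k}.$$

Now consider
$$\Psi_{\rm odd}(w)=2^{-k}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,\Psi(s_1w_1,\dots,s_kw_k).$$
It is bounded by $\|\Phi\|_\rho$ and is odd in each variable. The Schwarz lemma, applied in each variable in turn, gives
$$\tfrac18e^{-\gamma k}\le|\Psi_{\rm odd}(r,\dots,r)|\le r^k\|\Phi\|_\rho\le e^{-2\gamma k}\|\Phi\|_\rho.\qquad∎$$

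**Lemma B.3.** $\|\Phi\|_\theta\le2\kappa(1+E)$.

*Proof.* The second network and (1) give $|\Phi(\theta\zeta)|\le\kappa(1+E)$ whenever all $\zeta_a$ are $M$-th roots of unity other than $1$.

Let $\lambda$ maximize $|\Phi|$ on the torus of radius $\theta$. Choose real $h_a$ with $|h_a|\le2\pi/M$ so that $(\lambda_ae^{ih_a})_a$ is one of these points $\theta\zeta$. Put $\psi(u)=\Phi((\lambda_ae^{iuh_a})_a)$.

By (2), $|\psi(u)|\le e\|\Phi\|_\theta$ whenever $|\operatorname{Im}u|\le\frac{M}{2\pi(D+1)}=\frac{35}{2\pi}$. Cauchy's estimate then gives $|\psi'|\le\frac{2\pi e}{35}\|\Phi\|_\theta\le\frac12\|\Phi\|_\theta$ on $[0,1]$. Thus $|\psi(1)|\ge\frac12\|\Phi\|_\theta$. ∎

*Proof of Theorem 3.2.* If $8\kappa\varepsilon>e^{-1/2}$, the claim is immediate. Otherwise $k=1$ satisfies the hypothesis of Lemma B.2. We have $\ln(\rho/\theta)\le902/(K\chi)$. For every $k$ satisfying that hypothesis, the two lemmas and (2) give
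$$e^{\gamma k}\le16\kappa(1+E)\exp\Big(\frac{902\,t}{B\chi K}\Big).$$
So there is a largest such $k$. For it, $8\kappa\varepsilon>e^{-\gamma(k+1)}\ge e^{-1/2}e^{-\gamma k}$. The theorem follows because $128e^{1/2}<250$. ∎

## C Proof of Theorem 3.4

Identify $\mathbb R^2$ with $\mathbb C$ and put $a_\pm=\mu\pm i\sqrt{L^2-\mu^2}$. The ratio $a_+/a_-$ is not real.

A *population* $n=(n_+,n_-)$ has $n_\pm\ge1$ nodes of type $\pm$. Node $m$ holds $F_m(z)=a_m(z-c_m)$, where $a_m=a_\pm$ according to its type and $c_m\in\mathbb C$. This is the saddle operator of $\frac\mu2x^2-(\operatorname{Im}a_m)xy-\frac\mu2y^2$ plus a linear function, and it satisfies Assumption 2.1. The solution is $z^*=\sum_ma_mc_m/\sum_ma_m$.

Suppose that the theorem fails for some stationary method. Then, for each of these problems and each $B$ and $\chi$, its error tends to zero uniformly over the undirected networks in $\mathcal N(B,\chi)$.

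**Part 1. A finite-dimensional model.** Append $c_m$ to the state of node $m$. Every instruction is then $\mathbb C$-linear. Taking one copy of the state space for each round of the repeated block, we can write the method as
$$\xi_m^{t+1}=A_m\xi_m^t+G_m\sum_{m'}W_{mm'}(t)\,C_{m'}\xi_{m'}^t,\qquad \xi_m^0=\iota_mc_m,\qquad\hat z_m^t=o_m\xi_m^t.$$
The matrices $A_m,G_m,C_m,\iota_m,o_m$ depend only on the type of $m$.

A *word* is a finite product of two kinds of linear maps: rounds with a symmetric gossip matrix, and type-preserving permutations of the node states. Let $\mathcal C_n$ be the convex hull of all words on population $n$, including the empty word. It is a semigroup. Let $T_\delta$ be the round with $W=\delta(I-J)$. We claim that for $U,V,V'\in\mathcal C_n$ and $\delta\in(0,1]$,
$$\text{all outputs of }\ V'(T_\delta U)^kV\xi^0\ \text{ tend to }z^*\text{ as }k\to\infty.\tag{3}$$

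To see this, expand the product as a convex combination of words. In each word, move all permutations to the left by conjugating the gossip matrices. This leaves $T_\delta$ unchanged, and the final permutation only reorders the outputs. What remains is a run of at least $k$ rounds in which $T_\delta$ occurs with bounded gaps. Continued by $P=J$, it belongs to $\mathcal N(B,1/\delta)$ for a $B$ that depends only on $U,V,V'$. Uniform convergence gives (3).

Let $X=X_+\oplus X_-$ be the space of states that are constant on each type, and let $\Pi_\pm$ be its two coordinate projections. For $U\in\mathcal C_n$, define $\bar U:X\to X$ by applying $U$ and then averaging within each type. This averaging belongs to $\mathcal C_n$. Hence $\mathcal S_n=\{\bar U:U\in\mathcal C_n\}$ is a convex semigroup.

The idle round gives $A=A_+\oplus A_-\in\mathcal S_n$. With $(u,v)=(1/n_+,1/n_-)$ and $0<\delta\le\frac12$, direct calculation gives
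$$\bar T_{\delta(u+v)}=A+\delta(u\Pi_++v\Pi_-)\Gamma,\qquad \Gamma=\begin{pmatrix}G_+C_+&-G_+C_-\\-G_-C_+&G_-C_-\end{pmatrix}.\tag{4}$$

Let $\mathfrak A$ be the algebra generated by $\Pi_\pm$, $A$ and $\Gamma$. It contains each block of $\Gamma$ separately, so expanding a word over paths of nodes shows that it contains every $\mathcal S_n$. Put $\iota=(\iota_+,0)$ and $o=(o_+,0)$. From now on, let $\mathfrak A$ act on the quotient
$$\mathfrak A\iota\ \big/\ \{\xi\in\mathfrak A\iota:\ o\mathfrak A\xi=0\}.$$
This preserves the numbers $oH\iota$ for $H\in\mathfrak A$. The vectors $V\iota$ with $V\in\mathfrak A$ span the quotient, and the functionals $oV'$ with $V'\in\mathfrak A$ separate its points.

**Part 2. Waves cannot grow.** For a root of unity $\zeta$, put $D_\zeta=\Pi_++\zeta\Pi_-$. Let $\mathcal H_n$ be the semigroup generated by $\mathcal S_n$ and all $D_\zeta$. It spans $\mathfrak A$, by (4) and $\Pi_\pm=(I\pm D_{-1})/2$. We show that
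$$AH\ \text{ has spectral radius at most }1\text{ for every }H\in\mathcal H_n.\tag{5}$$

Fix $H,V,V'\in\mathcal H_n$. Choose $r\ge2$ divisible by the orders of all roots of unity occurring in them, and put $\omega=e^{2\pi i/r}$. Take a population made of $r$ copies of $n$. Consider the states in which copy $j$ holds $\omega^j\xi$, where $\xi\in X$. On these states:

- running the same words in all copies realizes any element of $\mathcal S_n$;
- shifting the nodes of type $-$ cyclically among the copies realizes the powers of $D_\omega$;
- the round $T_\delta$ of the whole population acts as $A+\delta\Gamma_0$, where $\Gamma_0=\Pi_+\Gamma\Pi_++\Pi_-\Gamma\Pi_-$, because the messages have mean zero.

In copy $j$, take $c_m=\omega^j$ on type $+$ and $c_m=0$ on type $-$. Then $z^*=0$, and (3) gives
$$oV'\big((A+\delta\Gamma_0)H\big)^kV\iota\to0.$$
Since $V$ and $V'$ were arbitrary, $((A+\delta\Gamma_0)H)^k\to0$ on the quotient. Letting $\delta\to0$ proves (5).

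**Part 3. Exactness forces an extra eigenvalue.** Let $\operatorname{mult}(H)$ be the algebraic multiplicity of the eigenvalue $1$ of $H$. Let $k_*$ be the minimum of $\operatorname{mult}(A\bar U)$ over all populations $n$ and all $U\in\mathcal C_n$. Fix a minimizing population $n$ and a minimizer $Z=A\bar U$. For $\ell\ge1$, put
$$A_\ell=\frac1\ell\sum_{j=1}^\ell A^j,\qquad Z_\ell=\frac1\ell\sum_{j=1}^\ell Z^j\in\mathcal S_n.$$

Take any population $n'$ with $n_\pm'\ge n_\pm$. Put
$$(u,v)=(1/n_+',1/n_-'),\qquad\Lambda=n_+u\,\Pi_++n_-v\,\Pi_-.$$
Run the words that define $Z_\ell$ on a subpopulation of size $n$, leave the other nodes idle, and average within each type. This shows that $\Lambda Z_\ell+(I-\Lambda)\tilde A_\ell\in\mathcal S_{n'}$. Here $\tilde A_\ell$ is a convex combination of powers of $A$ that does not depend on $n'$.

For fixed $\ell$ and $\delta\in(0,\frac12]$, consider the matrix polynomial
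$$Y(u,v)=A_\ell\big(\Lambda Z_\ell+(I-\Lambda)\tilde A_\ell\big)A_\ell\,\big(A+\delta(u\Pi_++v\Pi_-)\Gamma\big).$$
At each point $(u,v)=(1/n_+',1/n_-')$ it belongs to $A\mathcal S_{n'}$, so $\operatorname{mult}(Y)\ge k_*$. Take $c_m=1$ on type $+$ and $c_m=0$ on type $-$. At the same points, (3) and (4) give $oY^k\iota\to z^*$. By Abel summation,
$$\lim_{s\downarrow1}\ (s-1)\,o(sI-Y)^{-1}\iota=z^*=\frac{va_+}{va_++ua_-}.$$

These points form a product of two infinite sets, so a polynomial that vanishes on them vanishes identically. The bound on $\operatorname{mult}(Y)$ and the finiteness of the limit therefore give polynomials $h$ and $p$ with
$$\det(sI-Y)=(s-1)^{k_*}h(s,u,v),\qquad (s-1)\,o\operatorname{adj}(sI-Y)\,\iota=(s-1)^{k_*}p(s,u,v).$$
The value of the limit gives the identity
$$(va_++ua_-)\,p(1,u,v)=va_+\,h(1,u,v)\qquad\text{on }\mathbb C^2.$$

At $(u,v)=(a_+,-a_-)$ this forces $h(1,u,v)=0$, that is, $\operatorname{mult}(Y)\ge k_*+1$. This inequality is preserved under limits. Letting $\delta\to0$, we obtain
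$$\operatorname{mult}\Big(A_\ell\big(\Lambda_0Z_\ell+(I-\Lambda_0)\tilde A_\ell\big)A_\ell A\Big)\ge k_*+1,\qquad\Lambda_0=n_+a_+\Pi_+-n_-a_-\Pi_-.\tag{6}$$

**Part 4. The contradiction.** Let $\mathcal H$ be the semigroup generated by $A$, $Z$ and the $D_\zeta$. Since $A$ commutes with $D_\zeta$, every element is either some $D_\zeta$ or has the form $AH$ with $H\in\mathcal H_n$. By (5), all elements have spectral radius at most $1$.

Put $\mathcal H$ in block triangular form with irreducible diagonal blocks, and delete the off-diagonal blocks. This is an algebra homomorphism on the span of $\mathcal H$, and it preserves characteristic polynomials. So (6) and $\operatorname{mult}(Z)=k_*$ still hold.

Burnside's theorem [20] states that an irreducible unital algebra of complex matrices is the full matrix algebra. For each block we can thus choose a basis $H_1,H_2,\dots$ of that algebra from the blocks of elements of $\mathcal H$. The block traces $\operatorname{tr}(HH_j)$ are bounded as $H$ ranges over $\mathcal H$, so $\mathcal H$ is now bounded. In the norm $\xi\mapsto\sup_{H\in\mathcal H}|H\xi|$, all its elements are contractions.

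For a contraction $H$ in finite dimension, the eigenvalues of modulus one are semisimple. The averages of its powers therefore converge to a contractive projection $E_H$ onto its fixed space, with $E_HH=E_H$ and rank $\operatorname{mult}(H)$. Thus $A_\ell\to E_A$ and $Z_\ell\to E_Z$.

Put $Q=E_AE_ZE_A$, a contraction of rank at most $k_*$. The matrices $\tilde A_\ell$ are contractions with $\tilde A_\ell E_A=E_A$, and $\Lambda_0$ commutes with $A$. Letting $\ell\to\infty$ in (6) gives
$$\operatorname{mult}(Y_\infty)\ge k_*+1,\qquad Y_\infty=E_A+\Lambda_0(Q-E_A).$$

The matrix $Y_\infty$ vanishes on $\ker E_A$ and preserves the range of $E_A$. On this range, $Y_\infty-I=\Lambda_0(Q-I)$. Since $\Lambda_0$ is invertible, the fixed space of $Y_\infty$ equals that of $Q$ and has dimension at most $k_*$. Hence $Y_\infty$ has a nontrivial Jordan chain at $1$. That is, there are $\xi$ and $w\ne0$ with
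$$\Lambda_0(Q-I)\xi=w,\qquad Qw=w.$$

Applying $E_Q\Lambda_0^{-1}$ to the first equation gives $E_Q\Lambda_0^{-1}w=0$. The second gives $E_Q\Pi_+w+E_Q\Pi_-w=w$. Together they yield
$$E_Q\Pi_-w=\lambda w,\qquad\lambda=\frac{n_-a_-}{n_+a_++n_-a_-}\notin\mathbb R.$$
Therefore
$$E_QD_\zeta w=\big(1+(\zeta-1)\lambda\big)w.$$
For $\zeta=e^{i\phi}$, the multiplier has squared modulus $1-2\phi\operatorname{Im}\lambda+O(\phi^2)$. This exceeds $1$ for a suitable root of unity near $1$. But $E_QD_\zeta$ is a contraction, which is a contradiction. ∎

## D Proofs of Theorem 4.1 and Proposition 4.2

### D.1 Theorem 4.1

Put $\Delta(\mathbf z,\mathbf y)=\max\{\|\mathbf z-\mathbf z^*\|,\|\mathbf y-\mathbf y^*\|/L\}$ and
$$c=30\kappa,\qquad\nu=\frac1{6(N+1)B\chi}.$$
For an arbitrary network, take $\nu=0$ throughout.

**Lemma D.1.** If $J\mathbf y=0$, then the result $(\mathbf z^+,\mathbf y^+)$ of $\mathrm{Epoch}_j(\mathbf z,\mathbf y)$ satisfies $J\mathbf y^+=0$ and
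$$\Delta(\mathbf z^+,\mathbf y^+)\le\frac1{2c}\|\mathbf z-\mathbf z^*\|+\frac c2\,e^{-6\nu T_j}\,\frac{\|\mathbf y-\mathbf y^*\|}L.$$

*Proof.* Each call of $\mathrm{Gossip}_j$ applies a doubly stochastic matrix $Q$. It satisfies $\|Q\|\le1$ and
$$\|Q-J\|\le e^{1-2^j/(B\chi)}=e^{1-6\nu T_j}=:\sigma.$$
In particular, $\|Q(\mathbf y-\mathbf y^*)\|\le\sigma\|\mathbf y-\mathbf y^*\|$.

All entries of $\mathbf F(\mathbf z^*)-\mathbf y^*$ equal $F(z^*)$, and $z^*=\operatorname{prox}_{\eta g}(z^*-\eta F(z^*))$. So, with $\mathbf y=\mathbf y^*$, the iteration in step 1 fixes $\mathbf z^*$ for every $Q$. The prox is nonexpansive. One iteration therefore turns an error $x$ into at most $qx+\eta\sigma\|\mathbf y-\mathbf y^*\|$. Since $\eta/(1-q)=2/\mu$,
$$\|\mathbf z^+-\mathbf z^*\|\le q^N\|\mathbf z-\mathbf z^*\|+2\kappa\sigma\,\|\mathbf y-\mathbf y^*\|/L.$$

Step 2 gives
$$\mathbf y^+-\mathbf y^*=(I-Q)\big(\mathbf F(\mathbf z^+)-\mathbf F(\mathbf z^*)\big)+Q(\mathbf y-\mathbf y^*).$$
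This tuple has mean zero and norm at most $2L\|\mathbf z^+-\mathbf z^*\|+\sigma\|\mathbf y-\mathbf y^*\|$. Hence
$$\Delta(\mathbf z^+,\mathbf y^+)\le2q^N\|\mathbf z-\mathbf z^*\|+5\kappa\sigma\,\|\mathbf y-\mathbf y^*\|/L.$$
Finally, $q^N\le1/(120\kappa)$ and $5e\kappa\le c/2$. ∎

*Proof of Theorem 4.1.* For $t<8T_0$ the error is at most $R_0$, and the claim holds because $\nu t/2\le2/3$.

Let $t\ge8T_0$, and let $j$ be the output level. Write $\Delta_i(s)$ for the value of $\Delta(\mathbf z_i,\mathbf y_i)$ at time $s$. By Lemma D.1, every $\mathbf y_i$ has mean zero at all times. We prove by induction on $s\le t$ that
$$\Delta_i(s)\le\beta_i(s):=c^{\,j+3-i}\,e^{\nu(4T_i-s)}R_0\qquad\text{for }0\le i\le j+3.\tag{7}$$

If $s<2T_i$, level $i$ still holds its initial pair, so $\Delta_i(s)=R_0\le\beta_i(s)$. This always covers $i=j+3$, because $2T_{j+3}=16T_j>t$.

Otherwise the pair comes from an epoch started at a time $s'\in(s-2T_i,s)$. For $i\ge1$, use $T_{i-1}=T_i/2$ and $T_{i+1}=2T_i$. The induction hypothesis gives
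$$\Delta_{i-1}(s')\le c\,\beta_i(s),\qquad\Delta_{i+1}(s')\le c^{-1}e^{6\nu T_i}\beta_i(s).$$
For $i=0$ the second inequality is unchanged. The first is replaced by $\Delta_0(s')\le e^{2\nu T_0}\beta_0(s)\le c\,\beta_0(s)$.

Lemma D.1 now yields $\Delta_i(s)\le\frac12\beta_i(s)+\frac12\beta_i(s)$, which proves (7). Since $4T_j\le t/2$, we conclude that $\Delta_j(t)\le c^3e^{-\nu t/2}R_0$. ∎

### D.2 Proposition 4.2

Write $F_m=\nabla f_m$ and $h(\mathbf y)=\frac1M\sum_mf_m^*(y_m)$, where $f_m^*$ is the convex conjugate. The function $h$ is $\frac1\mu$-smooth and $\frac1L$-strongly convex, with gradient $\mathbf F^{-1}$. On the subspace $J\mathbf y=0$, which contains all iterates, it attains its minimum $h^*$ at $\mathbf y^*$.

Put $w_t=\|W(t)\mathbf z^t\|$. From $\|P(t)\|\le1$ we get $\langle\mathbf z^t,W(t)\mathbf z^t\rangle\ge w_t^2/2$. Smoothness then gives
$$h(\mathbf y^{t+1})\le h(\mathbf y^t)-\tfrac\mu8w_t^2,\qquad\|\mathbf z^{t+1}-\mathbf z^t\|\le\tfrac12w_t,\qquad\|\mathbf z^{t+1}-P(t)\mathbf z^t\|\le\tfrac32w_t.$$

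Let $Q=P(t+B-1)\cdots P(t)$. Summing the last two inequalities over this window, we obtain
$$\frac1\chi\|(I-J)\mathbf z^t\|\le\|\mathbf z^t-Q\mathbf z^t\|\le2\sum_{s=t}^{t+B-1}w_s.$$
By the Cauchy–Schwarz inequality and strong convexity on the subspace,
$$h(\mathbf y^t)-h(\mathbf y^{t+B})\ge\frac{\mu}{32B\chi^2}\|(I-J)\mathbf z^t\|^2\ge\frac{h(\mathbf y^t)-h^*}{16\kappa B\chi^2}.$$
The proposition follows from $h(0)-h^*\le\frac{L^2R_0^2}{2\mu}$ and $\|\mathbf z^t-\mathbf z^*\|^2\le\frac{2L}{\mu^2}\big(h(\mathbf y^t)-h^*\big)$. ∎
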